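\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\Z{\mathbb Z}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\one{\mathbf 1}

\begin{document}

\title{\textbf{Learning Kernel Ordinary Differential Equations\\ at a Fixed Sampling Interval}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric methods for recovering a regulatory network from an ordinary differential equation (ODE) require the time between measurements to shrink to zero. For general smooth vector fields, aliasing makes this unavoidable. We show that it is avoidable for the sparse models with main effects and interactions that are used in network inference. Suppose that each group of variables entering a nonparametric term is itself regulated from outside the group, in the sense of a rank condition. Then the flow at one fixed lag determines the whole system, for every lag below a threshold that does not depend on the dimension. Given $R$ experiments on $p$ periodic variables, each with a known initial state and a single noisy measurement, an iterative estimator recovers all equations of smoothness $\beta$ with squared error $R^{-2\beta/(2\beta+3)}+(\log p/R)^{\beta/(\beta+1)}$. No placement of the same number of measurements, however dense in time, achieves a better minimax rate. This yields simultaneous confidence sets for individual effects, and separates direct from indirect regulation. For additive networks whose variables reverse direction, we prove that the minimax rate improves to $R^{-2\beta/(2\beta+2)}$, which is faster than the rate for estimating a derivative.
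\end{abstract}

\noindent{\bf Key Words:} Aliasing; High dimensionality; Minimax rate; Ordinary differential equations; Regulatory network; Smoothing spline analysis of variance.

\section{Introduction}

Time-course experiments are often run to find out which variables of a dynamic system act directly on which others. The standard description is an ordinary differential equation (ODE),
\begin{equation}\label{eq:ode}
\frac{dx_j(t)}{dt}=F_j(x(t)),\quad j=1,\ldots,p,
\end{equation}
in which $x_k$ regulates $x_j$ if $F_j$ depends on $x_k$. The kernel ODE model of \citet{DaiLi2022} writes each equation as a sparse sum of unknown smooth main effects and interactions,
\begin{equation}\label{eq:anova}
F_j(x)=F_{j0}+\sum_{k}F_{jk}(x_k)+\sum_{k<l}F_{jkl}(x_k,x_l).
\end{equation}
It is usually easier to repeat an experiment than to measure it more often. We therefore fix a sampling interval $\Delta>0$ and let the number of experiments $R$ grow. Write $\phi^F_t(x)$ for the solution of \eqref{eq:ode} at time $t$, started from $x$. We observe
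\begin{equation}\label{eq:data}
y^{(r)}=\phi^F_\Delta(x^{(r)})+\epsilon^{(r)},\quad r=1,\ldots,R,
\end{equation}
where the initial states $x^{(r)}$ are known and the errors are independent $N(0,\sigma^2I_p)$. The value $x_j(\Delta)$ typically depends on every ancestor of $j$ in the network, so direct and indirect regulation are mixed in such data \citep{Aalen2016}. The question is whether they can be separated without a parametric model.

Earlier work falls into three groups. The first group studies structured nonparametric ODEs, either additive \citep{Henderson2014,Wu2014,Chen2017} or with interactions \citep{DaiLi2022,DaiLi2024}. These methods begin by smoothing each trajectory, and the available theory needs the observation times to become dense. The second group studies unstructured fields. For a $\beta$-smooth field in fixed dimension $p$ and many short trajectories, \citet{Schoetz2024} obtained the squared error $(\Delta^2R)^{-2\beta/(2\beta+p)}+\Delta^{2\beta}$, and \citet{SchoetzSiebel2024} proved a matching lower bound. The second term does not decrease with $R$, so uniformly consistent estimation at a fixed interval is impossible in that class. The third group keeps $\Delta$ fixed but restricts the dynamics. It covers linear systems \citep{Phillips1973}, nonlinear systems with a band-limited Koopman representation \citep{Zeng2024}, and reversible diffusions \citep{Gobet2004,Nickl2024}. To our knowledge, no consistent estimator at a fixed interval is available for \eqref{eq:anova}, even without interactions.

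In this article, we show that the coupling in a sparse network removes aliasing. There are three regimes.
\begin{itemize}
\item If a regulator evolves on its own, its effects can be invisible at interval $\Delta$, and even the presence of an edge can be unidentifiable.
\item If the regulators in each nonparametric term are themselves regulated, the system is identifiable for all $\Delta\le\Delta_0$, where $\Delta_0$ depends on neither $p$ nor $R$. The minimax squared error is $R^{-2\beta/(2\beta+3)}+(\log p/R)^{\beta/(\beta+1)}$, and dense sampling does not improve it.
\item If the network is additive and its variables can reverse direction, the minimax squared error is $R^{-2\beta/(2\beta+2)}$, provided $\log p$ is at most a small power of $R$.
\end{itemize}
Our conditions concern the vector field alone. We assume no restricted eigenvalue or irrepresentability condition on the trajectories. To avoid boundary effects, we work with periodic variables and uniformly drawn initial states.

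The starting point is the classical fact that a vector field commutes with its own flow. It is known as Julia's equation in iteration theory \citep{Kuczma1990}, and \citet{Hansen1995} used its analogue to obtain moment conditions for Markov processes. The main new step is Lemma \ref{lem:main}. It says that a sum of driven terms, in the sense of Section \ref{sec:driven}, which nearly returns to its initial value at time $\Delta$ cannot have moved much in between. This makes our estimating equation strongly monotone in each $F_j$, so it can be solved by the projected iteration that is standard for such equations. The faster rate in the third regime is a two-sided version of the half-derivative gain in the velocity averaging lemmas of \citet{Golse1988}.

Section \ref{sec:model} sets up the model and proves identifiability. Section \ref{sec:est} describes the estimator and the confidence sets. Section \ref{sec:theory} gives the rates, and Section \ref{sec:disc} discusses the limitations. All proofs are in the Appendix.

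\section{Kernel ODE at a Fixed Sampling Interval}\label{sec:model}

\subsection{Motivating example}\label{sec:example}

Consider $\dot x_1=v$ and $\dot x_2=g(x_1)$, where $v$ is a constant. If $mv\Delta=2\pi$ for an integer $m$, then $g(z)=m^{-\beta}\cos(mz)$ integrates to zero over every sampling interval. The data have the same law as for $g=0$, whatever the initial states. No number of experiments reveals the edge from $x_1$ to $x_2$, and an error of order $\Delta^\beta$ remains.

Now give $x_1$ a regulator of its own, say $\dot x_1=v+a\sin x_3$ and $\dot x_3=0$, with $a\ne0$. In the increment of $x_2$, frequency $m$ of $g$ is multiplied by
\[
\int_0^\Delta\exp\{\mathrm{i}mt(v+a\sin x_3)\}\,dt .
\]
This factor vanishes for at most finitely many values of $x_3$. A frequency that is hidden in one experiment is seen in another, and $g$ is identified. In a real network the speeds are unknown and change along each trajectory. There is also feedback, the interaction terms overlap, and $p$ is large. We show that the mechanism survives all of this.

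\subsection{Sparse systems and driven terms}\label{sec:driven}

Let $\T=\R/2\pi\Z$. Every $F_j$ is $2\pi$-periodic in each coordinate, as in networks of phase oscillators \citep{Stankovski2017}, and solutions are followed in $\R^p$. The initial states are independent and uniform on $[0,2\pi)^p$, and independent of the errors. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under this uniform law, $|\cdot|$ for the Euclidean norm, and $\|F\|_{\max}=\max_j\|F_j\|$.

Let $f[m]$, $m\in\Z^p$, be the Fourier coefficients of $f$. The tensor product of periodic Sobolev spaces has the norm
\[
\|f\|_\cH^2=\sum_m w(m)^{2\beta}|f[m]|^2,\qquad w(m)=\prod_{k}\max(1,|m_k|).
\]
The \emph{term} $f_S$ of $f$ collects the frequencies whose support is the set $S$. Sets of size one and two give the main effects and interactions in \eqref{eq:anova}, and we allow higher orders too. Fix $s\ge2$, $L>0$ and $\beta>5/2$. Let $\cB$ be the set of real functions $f$ that depend on at most $s$ variables and satisfy $\|f\|_\cH\le L$.

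\begin{assumption}\label{as:sparse}
$F_j\in\cB$ for $j=1,\ldots,p$.
\end{assumption}

For a nonempty set $S$, the response of the velocity of $x_S$ to the other variables is described by
\[
J_S^F(x)=\big(\partial_lF_k(x)\big)_{k\in S,\,l\notin S},\qquad \mu_S^F(x)=\min_{|a|=1}|a^\top J^F_S(x)| .
\]
Put $\delta=16^{-s-6}$. We say that $S$ is \emph{$\kappa$-driven} by $F$ if, for uniform $x$,
\begin{equation}\label{eq:driven}
\P\{\mu_S^F(x)<\kappa\mid x_S=u\}\le\delta\quad\text{for every }u\in\T^S .
\end{equation}
Fix $\kappa>0$ and $m_0\ge0$. A function $f$ is \emph{$\kappa$-admissible} for $F$ if, for every $S$, either $S$ is $\kappa$-driven by $F$, or $f_S$ contains only frequencies with $|m|\le m_0$.

\begin{assumption}\label{as:driven}
Each $F_j$ is $\kappa$-admissible for $F$.
\end{assumption}

Thus driven terms are arbitrary smooth functions, while the remaining terms, such as the effects of an unregulated input, are finite-dimensional. Nothing is required of a set that appears in no equation, and we need not know which sets are driven. Let $\cF$ be the class of fields satisfying Assumptions \ref{as:sparse} and \ref{as:driven}.

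Condition \eqref{eq:driven} is a quantitative rank condition. If $J_S^F$ has full row rank almost everywhere on every slice $\{x_S=u\}$, then $S$ is $\kappa$-driven for some $\kappa>0$. Indeed, $\P\{\mu_S^F\le\kappa\mid x_S=u\}$ is upper semicontinuous in $u$ and decreases to zero with $\kappa$, so it converges uniformly by Dini's theorem. For an analytic field, full rank at one point of each slice is enough. In particular, in an analytic additive system, $\{k\}$ is driven as soon as $x_k$ has one regulator other than itself. The first system in Section \ref{sec:example} shows that Assumption \ref{as:driven} cannot be dropped.

\subsection{Absence of aliasing}

For a candidate field $G$, let $e^G=\phi_\Delta^F-\phi_\Delta^G$ be its prediction error. For a constant $\lambda\ge1$, define
\begin{equation}\label{eq:Phi}
\Phi_j(G)=\frac{e_j^G}{\Delta}-\lambda\sum_{k=1}^pG_k\,\partial_ke_j^G .
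\end{equation}
Write $h=F-G$. The first part of \eqref{eq:Phi} is close to the average of $h_j$ along a trajectory, which is the quantity used in integral matching \citep{Dattner2015,Chen2017}. It sees the slowly varying part of $h_j$. The second part is close to $\lambda\{h_j(x(0))-h_j(x(\Delta))\}$. It sees the rapidly oscillating part, because varying speeds make the phases at the two endpoints unrelated.

\begin{theorem}[Identifiability and stability]\label{thm:ident}
There are constants $\lambda,\Delta_0,C>0$, depending only on $(s,\beta,L,\kappa,m_0)$, such that the following holds for all $p$ and all $0<\Delta\le\Delta_0$. If $F,G\in\cB^p$ and every $F_j-G_j$ is $\kappa/2$-admissible for $F$, then
\[
\tfrac14\|F-G\|_{\max}\le\max_j\|\Phi_j(G)\|\le C\|F-G\|_{\max}.
\]
Moreover, if $F,G\in\cF$ and $\phi_\Delta^F=\phi_\Delta^G$, then $F=G$.
\end{theorem}

The theorem applies to features of $F$ at arbitrarily small scales, including those that a trajectory crosses many times between two measurements. Some upper limit on $\Delta$ is to be expected, since linear systems already need one \citep{Phillips1973}.

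\section{Estimation and Inference}\label{sec:est}

\subsection{Estimation procedure}

We estimate $\Phi_j(G)$ and drive it to zero. Suppose $p\ge3$ and $R\ge1+\log p$. Let $M$ be the largest integer with
\begin{equation}\label{eq:M}
M^{2\beta+2}(M+\log p)\le R .
\end{equation}
For a set $V$ of at most $2s$ variables, let $\cP_V$ be the space of real trigonometric polynomials in $x_V$ with frequencies $w(m)\le M$. Let $P_V$ be the orthogonal projection onto $\cP_V$. For a test function $\psi$, an unbiased estimate of $\langle e_j^G,\psi\rangle$ is
\[
\widehat e^{\,G}_j(\psi)=\frac1R\sum_{r=1}^R\big(y_j^{(r)}-x_j^{(r)}\big)\psi(x^{(r)})-\big\langle\phi^G_{\Delta,j}-x_j,\psi\big\rangle .
\]
The last inner product involves no data. It can be computed by simulating the candidate ODE, and we treat it as exact. Integration by parts moves the derivative in \eqref{eq:Phi} to the test function. Accordingly, define $\widehat E_{jV},\widehat D_{jVk}\in\cP_V$ by
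\[
\langle\widehat E_{jV},\psi\rangle=\widehat e^{\,G}_j(\psi),\qquad
\langle\widehat D_{jVk},\psi\rangle=-\widehat e^{\,G}_j\big(\partial_k(G_k\psi)\big),\qquad\psi\in\cP_V .
\]
Summing over all $k$ would accumulate noise from $p$ variables, so we threshold:
\begin{equation}\label{eq:Phihat}
\widehat\Phi_{jV}(G)=\frac{\widehat E_{jV}}{\Delta}-\lambda\sum_{k=1}^p\widehat D_{jVk}\,\one\{\|\widehat D_{jVk}\|>\tau\},\qquad\tau=M^{-\beta-1/4}.
\end{equation}
Put $Q_j(G)=\max_{|V|\le2s}\|\widehat\Phi_{jV}(G)\|$. Let $G^{j,f}$ be the field $G$ with its $j$th equation replaced by $f$.

Algorithm \ref{alg} starts from a finite difference pilot. The pilot has a bias of order $\Delta$ and serves only to find the driven sets. The iteration then removes the bias. It uses a step size $\gamma$ and $n_0=\lceil C_0\log R\rceil$ rounds. For fixed $s$, the number of evaluations of \eqref{eq:Phihat} is polynomial in $p$ and $\log R$. Once a set of regulators is fixed, the pilot fit and the projections are convex problems.

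\begin{algorithm}[t]
\caption{Iterative estimation at a fixed sampling interval.}\label{alg}
\begin{algorithmic}[1]
\STATE For each $j$, let $\widetilde F_j$ minimize $\max_{|V|\le2s}\|P_Vf-\widehat\Phi_{jV}(0)\|$ over $f\in\cB$ with frequencies $w(m)\le M$.
\STATE For $|V|\le s$, let $\cK_V$ be the set of $f\in\cP_V\cap\cB$ that are $3\kappa/4$-admissible for $\widetilde F$. Let $\Pi_V$ be the $L_2$ projection onto this convex set. Set $G=0$.
\FOR{$n_0$ rounds}
\STATE For each $j$ and each $|V|\le s$, start from $f=0$ and apply $n_0$ times the update $f\leftarrow\Pi_V\{f+\gamma\widehat\Phi_{jV}(G^{j,f})\}$.
\STATE For each $j$, let $f_j$ be the resulting function with the smallest $Q_j(G^{j,f})$.
\STATE Set $G=(f_1,\ldots,f_p)$.
\ENDFOR
\STATE Return $\widehat F=G$.
\end{algorithmic}
\end{algorithm}

\subsection{Confidence sets}

We measure the direct effect of $x_k$ on $x_j$ by
\[
\theta_{jk}=\Big(\sum_{S\ni k}\|(F_j)_S\|^2\Big)^{1/2}.
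\]
It vanishes exactly when $x_k$ does not regulate $x_j$. Let $\widehat\theta_{jk}$ be the same quantity for $\widehat F$. Put $\rho=C_*M^{-\beta}$, with $C_*$ from Theorem \ref{thm:upper} below. We report the sets
\begin{equation}\label{eq:ci}
[\widehat\theta_{jk}-\rho,\widehat\theta_{jk}+\rho]\ \text{ for }\theta_{jk},\qquad
\{f:\|f-(\widehat F_j)_S\|\le\rho\}\ \text{ for }(F_j)_S,
\end{equation}
and the estimated regulators $\widehat S_j=\{k:\widehat\theta_{jk}>\rho\}$. The targets in \eqref{eq:ci} are individual effects in the continuous-time system.

\section{Theoretical Properties}\label{sec:theory}

We begin with the rate of Algorithm \ref{alg}. By \eqref{eq:M},
\[
M^{-2\beta}\asymp R^{-\frac{2\beta}{2\beta+3}}+\Big(\frac{\log p}{R}\Big)^{\frac{\beta}{\beta+1}} .
\]

\begin{theorem}[Estimation at a fixed interval]\label{thm:upper}
There are constants $\lambda,\gamma,C_0,\Delta_0$, depending only on $(s,\beta,L,\kappa,m_0)$, and a constant $C_*$ that depends also on $\sigma$, with the following property. For every $0<\Delta\le\Delta_0$ there is $R_0$ such that, whenever $p\ge3$ and $R\ge R_0\log p$,
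\[
\inf_{F\in\cF}\P_F\Big\{\max_j\|\widehat F_j-F_j\|\le C_*M^{-\beta}\Big\}\ge1-\frac{e^{-M}}{p}.
\]
\end{theorem}

\begin{theorem}[Lower bound for every sampling scheme]\label{thm:lower}
Let $\kappa\le L\delta/3$, $p\ge3$ and $R\ge1+\log p$. Consider any experiment with $R$ measurements of the state, each with an independent $N(0,\sigma^2I_p)$ error. The initial states and the measurement times in $[0,T]$ are arbitrary and may be chosen sequentially. There is $c>0$, depending only on $(\beta,L,\sigma,T)$, such that every estimator $\check F$ satisfies
\[
\sup_{F\in\cF}\P_F\Big\{\max_j\|\check F_j-F_j\|\ge cM^{-\beta}\Big\}\ge\frac14 .
\]
\end{theorem}

We add three comments. First, the term $\Delta^{2\beta}$ of the unstructured problem is absent. One measurement per experiment at a fixed lag is rate-optimal among all ways of spending $R$ measurements in a bounded time window. Second, the rate changes regime when $\log p$ is of order $R^{1/(2\beta+3)}$, and the estimator is consistent whenever $\log p=o(R)$. Third, the lower bound uses only main effects. Interactions in the tensor product space therefore cost nothing in the rate, not even a logarithmic factor.

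Next we turn to the network.

\begin{theorem}[Coverage and recovery of the network]\label{thm:network}
Under the conditions of Theorem \ref{thm:upper}, for every $F\in\cF$, the following statements hold together with probability at least $1-e^{-M}/p$. All the sets in \eqref{eq:ci} cover their targets, and for every $j$,
\[
\{k:\theta_{jk}>2\rho\}\subseteq\widehat S_j\subseteq\{k:\theta_{jk}>0\}.
\]
Conversely, in the setting of Theorem \ref{thm:lower}, suppose $p\ge5$ and $\log p\ge M$. Then every procedure returns a wrong network with probability at least $1/4$ for some $F\in\cF$ whose nonzero $\theta_{jk}$ are all at least $cM^{-\beta}$.
\end{theorem}

So no indirect effect is reported as an edge, and arbitrarily weak direct effects are eventually found while $\Delta$ stays fixed.

The exponent $2\beta/(2\beta+3)$ is that of estimating a derivative, and one might expect it for every ODE problem. This is not so. The systems in our lower bound have regulators that always move in one direction. A variable that turns around lingers near its turning point, and its effect there accumulates. The next assumption says that the other variables can cause a turn at every level. We write $\nabla_{-k}$ for the gradient in the variables other than $x_k$.

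\begin{assumption}\label{as:turn}
Each $F_k$ has only a constant and main effects. It has a zero on every slice $\{x_k=u\}$, and $|F_k(x)|+|\nabla_{-k}F_k(x)|\ge\kappa$ for all $x$.
\end{assumption}

Let $\cT$ be the class of fields satisfying Assumptions \ref{as:sparse} and \ref{as:turn}.

\begin{theorem}[A faster rate from turning points]\label{thm:turn}
Let $\beta>11/2$, $\kappa\le L/4$, $p\ge3$, and $\log p\le R^{\alpha}$ for a fixed $\alpha<1/(2\beta+2)$. There is $\Delta_0>0$, depending only on $(s,\beta,L,\kappa)$, such that the following holds in model \eqref{eq:data} for each fixed $0<\Delta\le\Delta_0$. There are an estimator $\bar F$ and constants $c,C>0$, free of $p$ and $R$, such that as $R\to\infty$,
\begin{gather*}
\sup_{F\in\cT}\P_F\Big\{\max_j\|\bar F_j-F_j\|^2>CR^{-\frac{2\beta}{2\beta+2}}\Big\}\to0,\\
\liminf_{R\to\infty}\ \inf_{\check F}\ \sup_{F\in\cT}\P_F\Big\{\max_j\|\check F_j-F_j\|^2\ge cR^{-\frac{2\beta}{2\beta+2}}\Big\}\ge\frac14 .
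\end{gather*}
\end{theorem}

This exponent lies strictly between that of derivative estimation and the regression exponent $2\beta/(2\beta+1)$. The reason is that integration along the trajectories smooths an additive function by exactly half a derivative (Lemma \ref{lem:half}). The estimator $\bar F$ uses least squares over a net, and we do not claim that it is efficiently computable.

Additivity matters here. If $F_k$ is additive, then $\Gamma'(x_k)F_k(x)$ has the pairwise form \eqref{eq:anova} for any smooth $\Gamma$. Its integral along a trajectory is $\Gamma(x_k(t))-\Gamma(x_k(0))$. This direction is smoothed by a full derivative, whether or not $x_k$ turns.

\section{Conclusion and Discussion}\label{sec:disc}

We have shown that a sparse nonparametric ODE network can be learned at the minimax rate without dense sampling, provided that the regulators in its nonparametric terms are themselves regulated. For such systems, once the sampling interval is below a fixed threshold, repeating the experiment is as effective in rate as refining the time grid.

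The results have several limitations. They are proved for periodic variables and known initial states, and bounded domains or noisy initial states would need new arguments. The threshold $\Delta_0$ given by the proof is small, and we have not optimized it. The tuning constants depend on the parameters of the class, and the sets in \eqref{eq:ci} are conservative. Adaptive procedures, pointwise confidence bands, and a numerical study are left for future work.

\appendix

\section{Proofs}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(s,\beta,L,\kappa,m_0)$. The constant $C_\sigma$ may also depend on $\sigma$. We decrease $\Delta_0$ finitely many times. In $C^n$ bounds, derivatives are measured as multilinear maps on $\R^p$ with the maximum norm, which keeps the bounds free of $p$. We write $U_tf=f\circ\phi_t^F$.

\subsection{Proof of Theorem \ref{thm:ident}}

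We give the main argument first, and then the two lemmas that it uses.

\subsubsection{Main proof}

Let $K$ be the constant of Lemma \ref{lem:main}. Put $\lambda=144K^2$ and
\[
\cA f=\frac1\Delta\int_0^\Delta U_tf\,dt+\lambda(f-U_\Delta f).
\]
By Lemma \ref{lem:flow}(c), $\|\cA f\|\le C\|f\|$ for every function $f$ of at most $2s$ variables.

\medskip\noindent\textbf{Step 1: Linearization.}
We claim that for all $F,G\in\cB^p$, with $h=F-G$,
\begin{equation}\label{eq:lin}
\|\Phi_j(G)-\cA h_j\|\le C\Delta\|h\|_{\max}.
\end{equation}
Let $e(t)=\phi_t^F-\phi_t^G$. Subtracting the two integral equations gives
\begin{equation}\label{eq:duhamel}
e_j(t)=\int_0^tU_uh_j\,du+\int_0^t\big(G_j\circ\phi_u^F-G_j\circ\phi_u^G\big)\,du .
\end{equation}
The second integrand is at most $\sum_k\Lambda^G_{jk}|e_k(u)|$ in absolute value, with $\Lambda^G$ as in Lemma \ref{lem:flow}. Each $h_j$ depends on at most $2s$ variables. So Lemma \ref{lem:flow} and Gronwall's inequality give $\|e(t)\|_{\max}\le Ct\|h\|_{\max}$. Inserting this in \eqref{eq:duhamel},
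\[
\Big\|\frac{e_j^G}\Delta-\frac1\Delta\int_0^\Delta U_th_j\,dt\Big\|\le C\Delta\|h\|_{\max}.
\]
Differentiating $\phi^G_\Delta\circ\phi^G_u=\phi^G_u\circ\phi^G_\Delta$ at $u=0$ gives $\sum_kG_k\partial_k\phi^G_{\Delta,j}=G_j\circ\phi_\Delta^G$. The same identity holds for $F$. Hence
\[
\sum_kG_k\partial_ke_j^G=(U_\Delta h_j-h_j)+\big(G_j\circ\phi_\Delta^F-G_j\circ\phi_\Delta^G\big)-\sum_k\big(\partial_k\phi_{\Delta,j}^F-\one\{j=k\}\big)h_k .
\]
The last two terms have norm at most $C\Delta\|h\|_{\max}$, by the bound on $e(\Delta)$ and by Lemma \ref{lem:flow}(a). This proves \eqref{eq:lin}.

\medskip\noindent\textbf{Step 2: Coercivity.}
Let $f$ depend on at most $2s$ variables and be $\kappa/2$-admissible for $F$. Put $b=\|f-U_\Delta f\|$. By Lemma \ref{lem:flow}(c),
\[
\langle f,f-U_\Delta f\rangle=\tfrac12b^2+\tfrac12\big(\|f\|^2-\|U_\Delta f\|^2\big)\ge\tfrac12b^2-C\Delta\|f\|^2 .
\]
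By Lemma \ref{lem:main}, for $0\le t\le\Delta$,
\[
\langle f,U_tf\rangle\ge\tfrac78\|f\|^2-6Kb\|f\|\ge\tfrac34\|f\|^2-72K^2b^2 .
\]
The terms in $b^2$ cancel by the choice of $\lambda$. For small $\Delta_0$ we obtain
\begin{equation}\label{eq:coercive}
\langle f,\cA f\rangle\ge\tfrac12\|f\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion.}
The upper bound in the theorem follows from \eqref{eq:lin}. For the lower bound, take $j$ with $\|h_j\|=\|h\|_{\max}$. Then \eqref{eq:lin} and \eqref{eq:coercive} give $\langle h_j,\Phi_j(G)\rangle\ge\frac14\|h_j\|^2$.

Finally, let $F,G\in\cF$ have the same flow at time $\Delta$. By Lemma \ref{lem:flow}(b), both fields are within $O(\Delta)$ of $(\phi^F_\Delta-\mathrm{id})/\Delta$ in $C^1$. So a set of size at most $s$ that is $\kappa$-driven by $G$ is $\kappa/2$-driven by $F$. The lower bound applies, and $\Phi_j(G)=0$ for all $j$ forces $F=G$. \hfill$\Box$

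\subsubsection{Auxiliary lemmas for Theorem \ref{thm:ident}}

The distance from $k$ to $j$ in a network is the length of the shortest chain of regulations leading from $k$ to $j$. At most $(s+1)^i$ nodes are within distance $i$ of a given $j$.

\begin{lemma}\label{lem:flow}
Let $G\in\cB^p$, let $\Lambda^G_{jk}=\sup|\partial_kG_j|$, and let $n$ be an integer with $2\le n<\beta-1/2$. There is a constant $t_0\in(0,1]$ such that the following hold for $0\le t\le t_0$.
\begin{itemize}
\item[(a)] The row sums of $\Lambda^G$ are at most $C$, and $|\partial_k\phi^G_{t,j}-\one\{j=k\}|\le\{\exp(t\Lambda^G)-I\}_{jk}$. The sum of $\{\exp(t\Lambda^G)\}_{jk}$ over the nodes $k$ at distance at least $i$ from $j$ is at most $3/i!$.
\item[(b)] The maps $G$ and $\phi_t^G-\mathrm{id}$ are bounded in $C^n$. In $C^1$, $\phi^G_t=\mathrm{id}+O(t)$ and $G\circ\phi_t^G=G+O(t)$.
\item[(c)] If $|V|\le2s$ and the other coordinates are fixed, then $x_V\mapsto\phi^G_{t,V}(x)$ is a diffeomorphism of $\T^V$ with Jacobian determinant $1+O(t)$. For every function $f$ of $x_V$, $\|f\circ\phi_t^G\|^2=\{1+O(t)\}\|f\|^2\le2\|f\|^2$.
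\end{itemize}
\end{lemma}

\begin{proof}
For $f\in\cB$, the Cauchy--Schwarz inequality gives
\[
\sum_m(1+|m|)^n|f[m]|\le CL\Big\{\sum_{m\in\Z^s}w(m)^{2n-2\beta}\Big\}^{1/2}\le C .
\]
Each $G_j$ has at most $s$ arguments, so $G$ is bounded in $C^n$ and the row sums of $\Lambda^G$ are bounded. Picard iteration of $\partial_tD\phi_t^G=(DG\circ\phi^G_t)D\phi_t^G$ gives the entrywise bound in (a). Choose $t_0$ so that the row sums of $t_0\Lambda^G$ are at most one. Nodes at distance at least $i$ appear only in powers $(\Lambda^G)^a$ with $a\ge i$, and $\sum_{a\ge i}1/a!\le3/i!$.

Part (b) follows by applying Gronwall's inequality to the variational equations up to order $n$, together with $\phi_t^G-\mathrm{id}=\int_0^tG\circ\phi_u^G\,du$. The map in (c) is the identity plus a periodic map with derivative $O(t)$, in dimension at most $2s$. It is therefore a diffeomorphism for small $t$, and a change of variables finishes the proof.
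\end{proof}

\begin{lemma}\label{lem:main}
There are constants $K\ge1$ and $\Delta_0>0$ with the following property. Let $F\in\cB^p$ and $\Delta\le\Delta_0$. If a real function $f\in L_2$ depends on at most $2s$ variables and is $\kappa/2$-admissible for $F$, then
\[
\sup_{0\le t\le\Delta}\|U_tf-f\|\le6K\|U_\Delta f-f\|+\tfrac18\|f\| .
\]
\end{lemma}

\begin{proof}
By Fourier truncation we may assume that $f$ is a trigonometric polynomial in $x_V$, where $|V|\le2s$. We will choose a small $\varepsilon\in(0,1)$, then a large integer $K$, and then $\Delta_0$, so that $K\Delta_0$ is small and $\varepsilon^2/\Delta_0>m_0$. In this proof, $C$ does not depend on $\varepsilon$ or $K$.

\medskip\noindent\textbf{Step 1: A map that moves few coordinates.}
The Jacobian determinant of the full flow can be exponentially large or small in $p$. We iterate a different map. Let $\Psi(x)$ agree with $\phi^F_\Delta(x)$ on the coordinates in $V$, and with $x$ on the others. Put $Wg=g\circ\Psi$, so that $Wf=U_\Delta f$. By Lemma \ref{lem:flow}(c), for $i\le K$, the iterate $\Psi^i$ is a diffeomorphism of $\T^p$ with determinant $1+O(K\Delta)$. Hence $\|W^ig\|^2\le2\|g\|^2$ for all $g\in L_2(\T^p)$, and
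\begin{equation}\label{eq:shift}
\langle W^ag,W^{a+i}g\rangle=\langle g,W^ig\rangle+O(K\Delta)\|g\|^2,\qquad a+i\le K .
\end{equation}
Write $\Psi=\mathrm{id}+\Delta v$. By Lemma \ref{lem:flow}(b), $v$ is bounded in $C^2$, and $v_V=F_V+O(\Delta)$ in $C^1$. By the chain rule, for $i\le K$, we have $\Psi^i=\mathrm{id}+O(i\Delta)$ in $C^1$ and $\|D^2\Psi^{i+1}\|\le(1+C\Delta)\|D^2\Psi^i\|+C\Delta$. Therefore
\[
\Psi^i=\mathrm{id}+i\Delta v^{(i)},\qquad v^{(i)}=\frac1i\sum_{a=0}^{i-1}v\circ\Psi^a,
\]
where $v^{(i)}$ is bounded in $C^2$ and $v_V^{(i)}=F_V+O(K\Delta)$ in $C^1$.

\medskip\noindent\textbf{Step 2: A driven term decorrelates.}
Let $S\subseteq V$ be $\kappa/2$-driven. Let $g$ be a real trigonometric polynomial in $x_S$ whose frequencies satisfy $|m|>\varepsilon^2/\Delta$. We claim that
\begin{equation}\label{eq:mix}
|\langle g,W^ig\rangle|\le\Big(\sqrt{2\delta}+\frac{C}{\varepsilon^2i}\Big)\|g\|^2,\qquad1\le i\le K .
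\end{equation}
Let $\chi(x)\in[0,1]$ be a piecewise linear function of $\mu_S^F(x)$ that equals one when $\mu_S^F\ge\kappa/2$ and zero when $\mu_S^F\le\kappa/4$. It is Lipschitz with constant $C$. Since $g$ depends only on $x_S$, condition \eqref{eq:driven} gives $\|(1-\chi)g\|^2\le\delta\|g\|^2$. Thus $|\langle(1-\chi)g,W^ig\rangle|\le\sqrt{2\delta}\|g\|^2$.

Let $A$ be the set of variables outside $S$ that regulate a member of $S$, so $|A|\le2s^2$. Put $J=(\partial_lv_k^{(i)})_{k\in S,l\in A}$. By Step 1, $JJ^\top\succeq(\kappa/8)^2I$ on the support of $\chi$. There the right inverse $B=J^\top(JJ^\top)^{-1}$ and its first derivatives are bounded.

Write $g=\sum_{k\in S}\partial_k\Gamma_k$, where $\Gamma_k[m]=-\mathrm{i}m_kg[m]/|m|^2$. Then $\|\Gamma_k\|\le\Delta\varepsilon^{-2}\|g\|$. Since $A$ is disjoint from $S$, the chain rule and $JB=I$ give, on the support of $\chi$,
\[
W^ig=\frac1{i\Delta}\sum_{k\in S}\sum_{l\in A}B_{lk}\,\partial_l(W^i\Gamma_k).
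\]
We integrate by parts in $x_l$, on which $g$ does not depend. This yields
\[
|\langle\chi g,W^ig\rangle|=\frac1{i\Delta}\Big|\sum_{k,l}\big\langle g\,\partial_l(\chi B_{lk}),W^i\Gamma_k\big\rangle\Big|\le\frac{C}{\varepsilon^2i}\|g\|^2,
\]
and \eqref{eq:mix} follows.

\medskip\noindent\textbf{Step 3: Averaging.}
Let $\bar W=K^{-1}\sum_{i=0}^{K-1}W^i$. For $g$ as in Step 2, \eqref{eq:shift} and \eqref{eq:mix} give
\[
\|\bar Wg\|^2\le\Big\{\sqrt{2\delta}+\frac{C(1+\log K)}{\varepsilon^2K}+CK\Delta\Big\}\|g\|^2\le2\sqrt\delta\,\|g\|^2,
\]
once $K$ is large and then $\Delta_0$ is small. Split $f=f'+f''$, where $f'$ has the frequencies $|m|\le\varepsilon^2/\Delta$. The function $f''$ has at most $4^s$ terms. They are orthogonal, and by admissibility each is of the kind treated in Step 2. The triangle inequality therefore handles any overlap between the terms:
\[
\|\bar Wf''\|\le\big(2\cdot4^s\sqrt\delta\big)^{1/2}\|f\|\le\tfrac1{32}\|f\| .
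\]
Let $P$ be the projection onto the frequencies with $|m_V|>\varepsilon/\Delta$. Then
\[
\|P\bar Wf'\|\le\frac\Delta\varepsilon\|\nabla_V\bar Wf'\|\le\frac{C\Delta}\varepsilon\|\nabla f'\|\le C\varepsilon\|f\| .
\]
Telescoping gives $\|f-\bar Wf\|\le2K\|Wf-f\|$. Since $Pf=P(f-\bar Wf)+P\bar Wf'+P\bar Wf''$,
\[
\|Pf\|\le2K\|U_\Delta f-f\|+\big(\tfrac1{32}+C\varepsilon\big)\|f\| .
\]
Finally, put $f_0=f-Pf$. Pointwise, $|\partial_tU_tf_0|\le C\,U_t|\nabla f_0|$. So for $t\le\Delta$, Lemma \ref{lem:flow}(c) gives $\|U_tf_0-f_0\|\le C\Delta\|\nabla f_0\|\le C\varepsilon\|f\|$, and also $\|U_tPf-Pf\|\le3\|Pf\|$. Hence
\[
\|U_tf-f\|\le6K\|U_\Delta f-f\|+\big(\tfrac3{32}+C\varepsilon\big)\|f\| .
\]
We take $\varepsilon$ with $C\varepsilon\le1/32$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection{Main proof}

Taking $R_0$ large makes $M$ as large as needed, and in particular $M\ge\Delta^{-2}$. Let $F_j^M$ be the part of $F_j$ with frequencies $w(m)\le M$, so that $\|F_j-F_j^M\|\le LM^{-\beta}$. We work on the event of Lemma \ref{lem:noise}, with $\eta=C_\sigma M^{-\beta}\ge LM^{-\beta}$. The rest of the argument is deterministic.

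\medskip\noindent\textbf{Step 1: The pilot finds the driven sets.}
By Lemma \ref{lem:flow}(b), $\Phi_j(0)=F_j+O(\Delta)$. So the criterion in line 1 of Algorithm \ref{alg} is at most $\eta+C\Delta$ at $F_j^M$, and hence also at $\widetilde F_j$. Taking $V$ to contain the arguments of both functions shows that $g=\widetilde F_j-F_j$ satisfies $\|g\|\le C(\eta+\Delta)$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\sup|\nabla g|\le C\Big\{\sum_mw(m)^4|g[m]|^2\Big\}^{1/2}\le C\|g\|^{1-2/\beta}.
\]
Thus $|\mu_S^{\widetilde F}-\mu_S^F|\le\kappa/4$ for all $|S|\le s$, when $\Delta_0$ is small and $R_0$ is large. Two facts follow. Every member of every $\cK_V$ is $\kappa/2$-admissible for $F$. Also, $F_j^M\in\cK_V$ when $V$ is the set of regulators of $j$.

\medskip\noindent\textbf{Step 2: The criterion measures the error.}
Let $G\in\cB^p$ be the field at the start of a round, and put $\xi=\eta+\Delta\|F-G\|_{\max}$. Fix $j$, let $f$ belong to one of the sets $\cK_V$, and put $d=F_j^M-f$. By \eqref{eq:lin} and Lemma \ref{lem:noise}, for all $|V'|\le2s$,
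\[
\|\widehat\Phi_{jV'}(G^{j,f})-P_{V'}\cA d\|\le C(\xi+\Delta\|d\|).
\]
Together with \eqref{eq:coercive}, this gives, for small $\Delta_0$,
\begin{equation}\label{eq:mono}
Q_j(G^{j,f})\le C(\|d\|+\xi),\qquad
\langle d,\widehat\Phi_{jV'}(G^{j,f})\rangle\ge\tfrac14\|d\|^2-C\xi^2\quad\text{if }d\in\cP_{V'} .
\end{equation}
There is always a $V'$ with $|V'|\le2s$ and $d\in\cP_{V'}$. Therefore
\begin{equation}\label{eq:Qlower}
\|d\|\le4Q_j(G^{j,f})+C\xi .
\end{equation}

\medskip\noindent\textbf{Step 3: Convergence.}
Let $V$ be the set of regulators of $j$. The projection $\Pi_V$ is nonexpansive and fixes $F_j^M$. By \eqref{eq:mono}, one update in line 4 replaces $d$ by $d'$ with
\[
\|d'\|^2\le\|d-\gamma\widehat\Phi_{jV}(G^{j,f})\|^2\le\big(1-\tfrac\gamma2+C\gamma^2\big)\|d\|^2+C\gamma\xi^2 .
\]
Choose $\gamma\le1$ so that the factor in parentheses is at most $1-\gamma/4$. Choose $C_0$ so that $(1-\gamma/4)^{n_0}\le1/R\le M^{-2\beta}$. After $n_0$ updates we have $\|d\|\le C\xi$, and so $Q_j\le C\xi$ for this candidate. The selected function $f_j$ has a criterion that is no larger, so \eqref{eq:Qlower} gives $\|F_j-f_j\|\le C\xi$.

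Each round therefore turns an error $\|F-G\|_{\max}$ into one of at most $C\eta+C\Delta\|F-G\|_{\max}$. Take $C\Delta_0\le1/2$. The initial error is at most $L$, so after $n_0$ rounds it is at most $C\eta$. \hfill$\Box$

\subsubsection{Auxiliary lemma for Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:noise}
Let $F\in\cB^p$ and $\Delta\le t_0$. Suppose that $M\ge\Delta^{-2}$, and that $M$ exceeds a constant depending on $(s,\beta,L,\sigma)$. With probability at least $1-e^{-M}/p$, for all $G\in\cB^p$, all $j$ and all $|V|\le2s$,
\[
\|\widehat\Phi_{jV}(G)-P_V\Phi_j(G)\|\le C_\sigma M^{-\beta}.
\]
\end{lemma}

\begin{proof}
Put $q=M+\log p\ge2$, so that $(q/R)^{1/2}\le M^{-\beta-1}$. Let $\Omega$ be the set of frequencies of $\cP_V$. Then
\[
|\Omega|\le M^{3/2}\sum_{m\in\Z^V}w(m)^{-3/2}\le CM^{3/2},\qquad
\sum_{m\in\Omega}m_k^2\le C\sum_{m'\in\Z^{V\setminus\{k\}}}\frac{M^3}{w(m')^3}\le CM^3 .
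\]
The sampling error
\[
\nu_j(m)=\frac1R\sum_r\big(y_j^{(r)}-x_j^{(r)}\big)e^{-\mathrm{i}m\cdot x^{(r)}}-(\phi_{\Delta,j}^F-x_j)[m]
\]
does not depend on $G$. For $m\in\Omega$, it is the coefficient of $\widehat E_{jV}-P_Ve_j^G$ at $m$. The corresponding coefficient of $\widehat D_{jVk}-P_V(G_k\partial_ke_j^G)$ is
\begin{equation}\label{eq:conv}
\mathrm{i}\sum_\ell G_k[\ell]\,(m_k-\ell_k)\,\nu_j(m-\ell).
\end{equation}

\medskip\noindent\textbf{Step 1: A moment bound.}
For positive weights $\omega=(\omega_m)_{m\in\Omega}$, let $X_\ell=\{\sum_{m\in\Omega}\omega_m^2|\nu_j(m-\ell)|^2\}^{1/2}$. The function $\phi^F_{\Delta,j}-x_j$ is bounded by $C$. We apply symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian sums \citep[Chapters 4 and 6]{LT1991}. They bound $(\E X_\ell^q)^{1/q}$ by $C_\sigma$ times the $L_q$ norm of
\[
\Big|\frac1R\sum_rz_r\big(\omega_me^{-\mathrm{i}(m-\ell)\cdot x^{(r)}}\big)_{m\in\Omega}\Big|,
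\]
where the $z_r$ are independent standard normal variables. Given the initial states, this quantity has mean at most $|\omega|R^{-1/2}$. It is Lipschitz in $z$ with constant $\max_m\omega_m(\|\Sigma\|_{\rm op}/R)^{1/2}$, where $\Sigma$ is the empirical Gram matrix of the characters indexed by $\Omega$.

By Hoeffding's inequality, each entry of $\Sigma-I$ has $L_q$ norm at most $C(q/R)^{1/2}$. So the Frobenius norm of $\Sigma-I$ has $L_q$ norm at most $C|\Omega|(q/R)^{1/2}\le C$. Gaussian concentration now gives
\begin{equation}\label{eq:moment}
(\E X_\ell^q)^{1/q}\le C_\sigma R^{-1/2}\big(|\omega|+q^{1/2}\max_m\omega_m\big).
\end{equation}
The right side is at most $C_\sigma M^{-\beta-1/2}$ if $\omega_m=1$ for all $m$. It is at most $C_\sigma M^{-\beta}$ if $\omega_m=\max(1,|m_k|)$.

\medskip\noindent\textbf{Step 2: Uniformity.}
Take $\omega_m=\max(1,|m_k|)$, which equals one on $\Omega$ when $k\notin V$. Then $|m_k-\ell_k|\le2\omega_mw(\ell)$. If $G_k\in\cB$ depends on $x_{V'}$, the function with coefficients \eqref{eq:conv} has norm at most
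\[
2\sum_{\ell\in\Z^{V'}}|G_k[\ell]|\,w(\ell)X_\ell\le2L\Big\{\sum_{\ell\in\Z^{V'}}w(\ell)^{2-2\beta}X_\ell^2\Big\}^{1/2}.
\]
The right side involves $G$ only through $V'$. By Minkowski's inequality, its $L_q$ norm obeys the bound \eqref{eq:moment} up to a constant. There are at most $(p+1)^{3s+2}\le e^{Cq}$ choices of $(j,k,V,V')$. We apply Markov's inequality to the $q$th moments and take a union bound. With probability at least $1-e^{-q}$, for all $G$, $j$, $k$ and $V$,
\[
\|\widehat E_{jV}-P_Ve_j^G\|\le C_\sigma M^{-\beta-1/2},\qquad
\|\widehat D_{jVk}-P_V(G_k\partial_ke_j^G)\|\le
\begin{cases}C_\sigma M^{-\beta},&k\in V,\\ C_\sigma M^{-\beta-1/2},&k\notin V.\end{cases}
\]

\medskip\noindent\textbf{Step 3: Summing over $k$.}
Since $M\ge\Delta^{-2}$, the first part of \eqref{eq:Phihat} has error at most $C_\sigma M^{-\beta}$. The same is true of the at most $2s$ summands with $k\in V$. For $k\notin V$, the error before thresholding is at most $\tau/2$ when $M$ is large. The error after thresholding is then at most $3\min(\tau,\|G_k\partial_ke_j^G\|)$.

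Choose $i$ with $(s+1)^i\le M^{1/4}<(s+1)^{i+1}$. At most $2M^{1/4}$ nodes are within distance $i$ of $j$ in the network of $F$ or in that of $G$. They contribute at most $6M^{1/4}\tau=6M^{-\beta}$. By Lemma \ref{lem:flow}(a), all other nodes together contribute at most
\[
C/(i+1)!\le C(s+1)^{-4\beta(i+1)}\le CM^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof the constants depend on $(\beta,L,\sigma,T)$. We use two standard facts \citep[see][Chapter 2]{Tsybakov2009}. The cube $\{-1,1\}^M$ contains a code of at least $e^{M/8}$ points at mutual Hamming distance at least $M/4$. Among $N$ hypotheses with pairwise Kullback--Leibler divergence at most $D$, every test errs with probability at least $1-(D+\log2)/\log N$ under some hypothesis (Fano's inequality).

Fix a nonzero smooth function $\zeta$ with support in $(0,2\pi)$, and a small $c_1>0$. For $\omega$ in the code, define on $[0,2\pi)$
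\[
\Gamma_\omega(z)=c_1M^{-\beta-1}\sum_{i=0}^{M-1}\omega_i\,\zeta(Mz-2\pi i).
\]
Let $a=L/3$. For $k\le p-1$, hypothesis $(k,\omega)$ is the system
\[
F_1=a(2+\sin x_2),\qquad F_l=a(2+\sin x_1)\quad(2\le l\le p-1),\qquad F_p=\Gamma_\omega'(x_k).
\]
Interpolation between integer Sobolev norms gives $\|\Gamma_\omega'\|_\cH\le Cc_1\le L$. Every singleton $\{l\}$ with $l<p$ is $\kappa$-driven, because $\P(a|\cos x_1|<\kappa)\le\kappa/a\le\delta$. So all these fields belong to $\cF$. Their last equations are at mutual distance at least $c\,c_1M^{-\beta}$, by the code property when the indices $k$ agree, and by orthogonality otherwise.

Only the trajectory of $x_p$ depends on the hypothesis. Since $\dot x_k\ge a$ and $|\ddot x_k|\le3a^2$, for every initial state and every $t\le T$,
\[
|x_p(t)-x_p(0)|=\Big|\Big[\frac{\Gamma_\omega(x_k)}{\dot x_k}\Big]_0^t+\int_0^t\frac{\Gamma_\omega(x_k)\,\ddot x_k}{\dot x_k^2}\,du\Big|\le Cc_1M^{-\beta-1}.
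\]
By the chain rule for divergences, under any sequential design,
\[
D\le Cc_1^2RM^{-2\beta-2}\le Cc_1^2(M+\log p).
\]
The last step uses the maximality of $M$ in \eqref{eq:M}. The number of hypotheses satisfies $N\ge4$ and $\log N\ge M/8+\log(p-1)$. For small $c_1$, every test errs with probability at least $1/4$. Rounding an estimator to the nearest hypothesis completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:network}}

The maps $f\mapsto f_S$ and $f\mapsto\sum_{S\ni k}f_S$ are orthogonal projections. On the event of Theorem \ref{thm:upper}, we therefore have $\|(\widehat F_j)_S-(F_j)_S\|\le\rho$ and $|\widehat\theta_{jk}-\theta_{jk}|\le\rho$ for all $j$, $k$ and $S$. This gives the coverage and both inclusions.

For the converse, fix $\omega$ in the preceding proof and vary only $k$. This gives $p-1\ge4$ different networks, in which every edge has strength at least $c\,c_1M^{-\beta}$. When $M\le\log p$, the divergences are at most $Cc_1^2\log p$, and Fano's inequality applies for small $c_1$. \hfill$\Box$

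\subsection{Proof of Theorem \ref{thm:turn}}

Define
\[
I_tf=\int_0^tU_uf\,du,\qquad|f|_t^2=\sum_m\frac{t^2}{1+t|m|}\,|f[m]|^2 .
\]
The norm $|f|_t$ increases with $t$. For fixed $t$, it is equivalent to the Sobolev norm of order $-1/2$. We prove the upper and lower bounds from Lemma \ref{lem:half}, which is given last.

\subsubsection{Upper bound}

\noindent\textbf{Step 1: Stability.}
Let $F,G\in\cT$ and $h=F-G$. By \eqref{eq:duhamel} and Lemma \ref{lem:half}, for $t\le\Delta$,
\[
\|e_j(t)\|\le C|h_j|_\Delta+\sum_k\Lambda_{jk}^G\int_0^t\|e_k(u)\|\,du .
\]
Iterating this inequality gives
\begin{equation}\label{eq:forward}
\|e_j(t)\|\le C\sum_k\{\exp(t\Lambda^G)\}_{jk}\,|h_k|_\Delta .
\end{equation}
Using \eqref{eq:duhamel} and Lemma \ref{lem:half} again, $\|e_j(\Delta)\|\ge c|h_j|_\Delta-C\Delta\max_k|h_k|_\Delta$. For small $\Delta_0$, it follows that
\begin{equation}\label{eq:backward}
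\max_j|h_j|_\Delta\le C\|\phi_\Delta^F-\phi_\Delta^G\|_{\max}.
\end{equation}
In the rest of the upper bound and in the lower bound, constants may depend on $\Delta$, $\sigma$ and $\alpha$.

\medskip\noindent\textbf{Step 2: Entropy.}
Fix $j$ and a small $\varepsilon>0$. Let $n$ be the least integer with $1/n!\le\varepsilon$, so that $(s+1)^n=\varepsilon^{-o(1)}$. For a given set of regulators, the additive members of $\cB$ form an ellipsoid whose $i$th semi-axis in the norm $|\cdot|_\Delta$ is $O(i^{-\beta-1/2})$. For every $b>0$, it can be cut into at most $\exp\{Cb^{-2/(2\beta+1)}\}$ cells of diameter at most $b$ \citep{KT1959}.

Partition $\cT$ by recording two things for each node at distance $i<n$ from $j$. The first is its set of regulators. The second is the cell of diameter $\varepsilon\,i!\,2^{-i}$ that contains its equation. By \eqref{eq:forward} and Lemma \ref{lem:flow}(a), two fields in the same part have $\|e_j(\Delta)\|\le C\varepsilon$. The logarithm of the number of parts is at most
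\[
C(s+1)^n\log p+C\sum_{i<n}(s+1)^i(\varepsilon\,i!\,2^{-i})^{-\frac2{2\beta+1}}\le\varepsilon^{-o(1)}\log p+C\varepsilon^{-\frac2{2\beta+1}} .
\]
Take $\varepsilon=R^{-(2\beta+1)/(4\beta+4)}$. Since $\alpha<1/(2\beta+2)$, this bound is at most $CR^{1/(2\beta+2)}=CR\varepsilon^2$. Thus the uniformly bounded class $\{\phi_{\Delta,j}^G-x_j:G\in\cT\}$ has a $C\varepsilon$-net $\mathcal N_j$ with $\log|\mathcal N_j|\le CR\varepsilon^2$.

\medskip\noindent\textbf{Step 3: The estimator.}
Let $\widehat z_j$ be the least squares fit over $\mathcal N_j$ to the responses $y_j^{(r)}-x_j^{(r)}$. Their regression function is $z_j=\phi^F_{\Delta,j}-x_j$. For $f\in\mathcal N_j$, the excess squared loss has mean $\|f-z_j\|^2$, and it satisfies Bernstein's moment condition with variance $C\|f-z_j\|^2$ and scale $C$. We apply Bernstein's inequality and a union bound over $f$ and $j$. With probability at least $1-2\exp(-R\varepsilon^2)$, every empirical excess loss is within $\frac12\|f-z_j\|^2+C\varepsilon^2$ of its mean. On this event, $\max_j\|\widehat z_j-z_j\|\le C\varepsilon$.

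Let $\bar F\in\cT$ minimize $\max_j\|\phi^G_{\Delta,j}-x_j-\widehat z_j\|$ over $G\in\cT$, to within $\varepsilon$. By \eqref{eq:backward}, $|\bar F_j-F_j|_\Delta\le C\varepsilon$ for all $j$. Interpolating between the orders $-1/2$ and $\beta$ gives
\[
\|\bar F_j-F_j\|\le C\varepsilon^{2\beta/(2\beta+1)}=CR^{-\beta/(2\beta+2)} .
\]

\subsubsection{Lower bound}

Let $a=L/2$ and $n=\lceil R^{1/(2\beta+2)}\rceil$. For $\omega$ in a code in $\{-1,1\}^n$ as before, put
\[
g_\omega(z)=c_1n^{-\beta-1/2}\sum_{i=1}^n\omega_i\cos\{(n+i)z\}.
\]
Consider $F_1=a\sin x_2$, $F_3=a\sin x_1+g_\omega(x_2)$, and $F_k=a\sin x_1$ for all other $k$. For small $c_1$ we have $\|g_\omega\|_\cH\le L/2$ and $\sup|g_\omega|\le a/2$. These fields then belong to $\cT$, since $|\sin|+|\cos|\ge1$ and $\kappa\le a/2$. Their mutual distances are at least $c\,c_1n^{-\beta}$.

Only the trajectory of $x_3$ depends on $\omega$. By Lemma \ref{lem:half}, the divergences are at most
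\[
CR\,|g_\omega-g_{\omega'}|_\Delta^2\le Cc_1^2Rn^{-2\beta-1}\le Cc_1^2n .
\]
Fano's inequality with small $c_1$ proves the lower bound. \hfill$\Box$

\subsubsection{Auxiliary lemma for Theorem \ref{thm:turn}}

\begin{lemma}\label{lem:half}
Let $\beta>11/2$. There are $c,C,t_1>0$, depending only on $(s,\beta,L,\kappa)$, such that for every $F\in\cT$, every $0<t\le t_1$, and every real additive function $f\in L_2$ of at most $2s$ variables,
\[
c|f|_t\le\|I_tf\|\le C|f|_t .
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is a trigonometric polynomial. Write $x(u)=\phi_u^F(x)$, and let $\E$ denote the average over uniform $x$. In Steps 1 to 3, $g$ is a function of the single variable $x_k$ with mean zero. Let $\chi(x)\in[0,1]$ be a smooth function of $F_k(x)$ that equals one when $|F_k|\le\kappa/4$ and zero when $|F_k|\ge\kappa/2$.

\medskip\noindent\textbf{Step 1: Trajectories that do not turn.}
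Where $\chi<1$, we have $|\dot x_k|\ge\kappa/8$ on $[0,t]$. Split $g$ at frequency $1/t$. Lemma \ref{lem:flow}(c) bounds the integral of the low frequencies. For the high frequencies, take the antiderivative with mean zero and integrate by parts in time, as in the proof of Theorem \ref{thm:lower}. Lemma \ref{lem:flow}(c) then bounds the result by the $L_2$ norm of this antiderivative. Together,
\[
\E\{(1-\chi)(I_tg)^2\}\le C\sum_{m\ne0}\min(t^2,m^{-2})|g[m]|^2\le C|g|_t^2 .
\]

\medskip\noindent\textbf{Step 2: Trajectories near a turn.}
We have $\E\{\chi(I_tg)^2\}=\sum_{m,m'}g[m]\overline{g[m']}H(m,m')$, where
\[
H(m,m')=\int_0^t\!\!\int_0^t\E\Big[\chi\exp\big\{\mathrm{i}(m-m')Z+\mathrm{i}m(u'-u)Y\big\}\Big]\,du\,du',
\]
with $Z=x_k(u)$ and $Y=\{x_k(u')-x_k(u)\}/(u'-u)$. By Lemma \ref{lem:flow}(b), $(Z,Y)$ has bounded derivatives up to order five, and equals $(x_k,F_k)+O(t)$ in $C^1$.

On the support of $\chi$, Assumption \ref{as:turn} gives $|\nabla_{-k}F_k|\ge\kappa/2$. For $a\in\Z$ and $b\in\R$, put $\varrho=|a|+|b|$. The gradient of $aZ+bY$, taken in $x_k$ and the regulators of $k$, then has length at least $c\varrho$ on that support. Four integrations by parts in these variables give
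\[
\big|\E[\chi e^{\mathrm{i}(aZ+bY)}]\big|\le C(1+\varrho)^{-4}.
\]
Let $\bar H$ be defined like $H$, with $x_k(u)$ replaced by the straight line $x_k+uF_k(x)$. The same bound holds for its integrand. The two integrands also differ by at most $Ct\varrho$. So they differ by at most
\[
C\min\{t\varrho,(1+\varrho)^{-4}\}\le Ct^{1/5}(1+\varrho)^{-3}.
\]
Put $\omega_m=t^2/(1+t|m|)$. Direct integration shows that
\[
\int_0^t\!\!\int_0^t\big(1+|m-m'|+|m||u-u'|\big)^{-3}du\,du'\le C\omega_m(1+|m-m'|)^{-2}.
\]
The matrices $H$ and $\bar H$ are Hermitian, so in the resulting bounds we may replace $\omega_m$ by $(\omega_m\omega_{m'})^{1/2}$. Young's convolution inequality gives $\E\{\chi(I_tg)^2\}\le C|g|_t^2$, and
\begin{equation}\label{eq:straight}
\Big|\E\{\chi(I_tg)^2\}-\E\Big[\chi\Big\{\int_0^tg(x_k+uF_k)\,du\Big\}^2\Big]\Big|\le Ct^{1/5}|g|_t^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The lower bound for one variable.}
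Fix $x_k=z$. By Assumption \ref{as:turn}, this slice contains a zero of $F_k$ at which $|\partial_lF_k|\ge\kappa/\sqrt s$ for some $l\ne k$. Since $F_k$ is bounded in $C^2$, there is a box of fixed size around that point, in the regulators of $k$ other than $x_k$, on which each map $x_l\mapsto F_k$ is monotone, has bounded slope, and covers a fixed interval $[-v_0,v_0]$. We may take $v_0\le\kappa/4$. So the law of $F_k$ given $x_k=z$ dominates $c$ times Lebesgue measure on $[-v_0,v_0]$, uniformly in $z$.

By Parseval's identity, the second expectation in \eqref{eq:straight} is at least
\[
c\sum_m|g[m]|^2\int_{-v_0}^{v_0}\Big|\int_0^te^{\mathrm{i}muv}\,du\Big|^2dv\ge c|g|_t^2 .
\]
Here we used that the inner integral has modulus at least $t/2$ when $|mtv|\le1$. For small $t_1$, Steps 1 to 3 give $c|g|_t\le\|I_tg\|\le C|g|_t$. For a constant $g$, the two norms are equal.

\medskip\noindent\textbf{Step 4: Different variables.}
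Let $k\ne l$, let $(m,m')\ne(0,0)$, and put $\varrho=|m|+|m'|$. Consider $\E\exp\{\mathrm{i}mx_k(u)-\mathrm{i}m'x_l(u')\}$ for $u,u'\le t$. It vanishes at $u=u'=0$, so it is $O(t\varrho)$. Four integrations by parts in $(x_k,x_l)$ show that it is also $O\{(1+\varrho)^{-4}\}$. Its modulus is therefore at most
\[
Ct^{1/5}(1+|m|)^{-3/2}(1+|m'|)^{-3/2}.
\]
For $t\le1$, the Cauchy--Schwarz inequality gives $t\sum_m(1+|m|)^{-3/2}|g[m]|\le C|g|_t$. Hence any two distinct terms $g,g'$ of $f$, including the constant term, satisfy
\[
|\langle I_tg,I_tg'\rangle|\le Ct^{1/5}|g|_t|g'|_t .
\]
The function $f$ has at most $2s+1$ terms, and they are orthogonal in $|\cdot|_t$. For small $t_1$, the cross terms are absorbed by the diagonal ones.
\end{proof}

\end{document}
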